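# A short proof of the iteration bound for an interior-point algorithm with a modified logarithmic kernel function

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Hua gave an iteration bound, depending on a parameter $\lambda$, for a primal-dual interior-point algorithm for linear optimization with a modified logarithmic kernel function. We give a short, self-contained proof of this bound for their step size. We assume that the components of the scaled iterate $v$ stay at least $1/\lambda$, which follows from their condition on $\lambda$. With a step size free of $\lambda$, we obtain $O(\sqrt n\log\frac n\varepsilon)$ iterations for small updates and $O(n\log\frac n\varepsilon)$ for large updates without this assumption. Their bound $O(\sqrt n\log\frac n\varepsilon)$ for large updates treats $\lambda$ as a constant. We show that it is false for the threshold $\tau=n$ and step sizes below $v_{\min}/\|\nabla\Psi(v)\|$, a range containing theirs: some problems then need $\Omega(n^{3/5})$ iterations for $\varepsilon=1$.

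**Keywords** Linear optimization · Interior-point methods · Kernel function · Iteration bounds

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

Interior-point methods (IPMs) for linear optimization (LO) have been studied intensively since the work of Karmarkar [1]. With the logarithmic barrier, the classical primal-dual bounds are $O(\sqrt n\log\frac n\varepsilon)$ iterations for small updates of the barrier parameter and $O(n\log\frac n\varepsilon)$ for large updates [2, 3]. Peng et al. [4] reduced the second bound to $O(\sqrt n\log n\log\frac n\varepsilon)$ by changing the kernel function, and Bai et al. [5] developed a general scheme for analyzing such functions.

Liu and Hua [6] applied this scheme to

$$\psi(t)=\frac{t^2-1}{2}+2\ln\Big(1+\frac1t\Big)-2\ln 2,\qquad t>0. \tag{1}$$

Their main theorem [6, Theorem 5.2] bounds the number of iterations by

$$4\sqrt2\,(6\lambda+1)\,\Psi_0^{1/2}\,\frac1\theta\ln\frac n\varepsilon,\qquad \Psi_0=\frac{5\,(\theta\sqrt n+\sqrt{2\tau})^2}{4(1-\theta)}. \tag{2}$$

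Here $\theta$ is the update parameter, $\tau$ is the proximity threshold, and $\lambda$ comes from an estimate for an inverse function of $\psi'$. The proof uses the eligibility conditions of [5], two inverse functions, and several results from [4, 5] and related work.

We prove the theorem directly (Theorem 5.1), for the same step size and under a weaker condition on $\lambda$. The constant is smaller, and the number of outer iterations is rounded up. The observation is that $\psi$ splits into three terms. Along the search direction, the quadratic term sums to an affine function, the term $2\ln(1+t)$ lies below its linearization, and only the ordinary logarithmic barrier needs a second-order estimate.

The tools are classical. The estimate for the logarithm is Karmarkar's [1], and it is used much as in the logarithmic barrier analyses [2, 3]. A step size proportional to $v_{\min}$, combined with an inequality like our Lemma 3.2, goes back to Kojima et al. [7]. Lemma 3.1 and the counting argument are standard [4–6], and we reprove them.

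We do not prove the assertion of [6, Corollary 5.3] that large updates need only $O(\sqrt n\log\frac n\varepsilon)$ iterations. It follows from (2) if $\lambda$ is bounded, but the $\lambda$ of [6] exceeds $\sqrt{2\tau}$ (Remark 5.3). Moreover, for $\tau=n$ the assertion is false for all step sizes in the range covered by the analysis in [6] (Theorem 5.5). Our example uses repeated constraints to steer the central path, as do the redundant Klee–Minty cubes of Deza et al. [8]. It also uses iterated absolute values, as do Ben-Tal and Nemirovski [9]. Earlier lower bounds for long-step methods, in other settings, include [10, 11].

Section 2 recalls the algorithm. Sections 3 and 4 contain the four lemmas needed for the upper bounds, which are derived in Sect. 5.1. The lower bound is in Sect. 5.2 and is not used in their proof. Section 6 concludes.

Products, quotients and square roots of vectors are taken componentwise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $v_{\min}$ for the smallest component of $v$.

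## 2 The generic interior-point algorithm

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$

If both problems are strictly feasible, then for every $\mu>0$ there is a unique feasible triple with $xs=\mu e$, called the $\mu$-center [3]. As in [6], we assume that the 1-center has $x=s=e$.

For a strictly feasible triple and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

The proximity measure $\delta$ of [6] equals $\sigma/2$. The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{3}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$d_x+d_s=-\nabla\Psi(v),\qquad d_x^Td_s=0,\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{4}$$

The algorithm is shown in Fig. 1. Its iteration count is the total number of inner iterations.

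```
Input: τ ≥ 1, 0 < θ < 1, 0 < ε < n
x := e; s := e; μ := 1
while nμ ≥ ε do                         (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                   (inner iteration)
        solve (3) and choose a step size α in (0, 1]
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

**Fig. 1** The algorithm of [6]

## 3 Properties of the kernel and barrier functions

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=t-\frac{2}{t(1+t)},\qquad \psi''(t)=1+\frac2{t^2}-\frac2{(1+t)^2}>1.$$

**Lemma 3.1** *For $t>0$ we have $(t-1)^2\le2\psi(t)\le\psi'(t)^2$. Hence $\|v-e\|^2\le2\Psi(v)\le\sigma^2$.*

**Proof** Since $\psi''>1$, we have $\psi(a)\ge\psi(t)+\psi'(t)(a-t)+\frac12(a-t)^2$ for all $a,t>0$. Taking $t=1$ gives the first inequality. Taking $a=1$ gives $0\ge\psi(t)-\frac12\psi'(t)^2$. □

**Lemma 3.2** *If $\Psi(v)\ge1$, then $v_{\min}\sigma\ge\frac23$.*

**Proof** Let $t=v_{\min}$. If $t\ge\frac12$, use $\sigma\ge\sqrt2$. Otherwise $t\sigma\ge-t\psi'(t)=\frac2{1+t}-t^2>1$. □

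## 4 Analysis of the algorithm

### 4.1 Growth of the barrier function at an update of $\mu$

**Lemma 4.1** *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le\Psi_0/2$.*

**Proof** Let $t=1+z>0$. Using $\ln(1+\xi)\le\xi$ and $2(1-\sqrt{1-\theta})\ge\theta$, we get

$$\psi\Big(\frac t{\sqrt{1-\theta}}\Big)-\psi(t)=\frac{\theta t^2}{2(1-\theta)}+2\ln\Big(1-\frac{1-\sqrt{1-\theta}}{1+t}\Big)\le\frac{\theta t^2}{2(1-\theta)}-\frac\theta{1+t}.$$

Since $\frac1{1+t}\ge\frac{2-z}4$ and $\frac{z^2}2\le\psi(t)$, it follows that

$$(1-\theta)\,\psi\Big(\frac t{\sqrt{1-\theta}}\Big)\le(1-\theta)\psi(t)+\theta\Big(\frac{z^2}2+\frac\theta2+\frac{5-\theta}4z\Big)\le\psi(t)+\frac{\theta^2}2+\frac54\theta|z|.$$

Sum this over $t=v_i$. By Lemma 3.1, $\sum_i|v_i-1|\le\sqrt{2n\tau}$, so

$$(1-\theta)\,\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\tau+\frac{n\theta^2}2+\frac54\theta\sqrt{2n\tau}\le\frac58\big(\theta\sqrt n+\sqrt{2\tau}\big)^2.\qquad\square$$

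### 4.2 The step size and the decrease of the barrier function

Mark quantities after a step by a superscript $+$, and let $p=\alpha d_x/v$ and $q=\alpha d_s/v$ be the relative changes of $x$ and $s$. By (4),

$$(v_i^+)^2=v_i^2(1+p_i)(1+q_i),\qquad v_i(p_i+q_i)=-\alpha\psi'(v_i),\qquad \|p\|^2+\|q\|^2\le\Big(\frac{\alpha\sigma}{v_{\min}}\Big)^2. \tag{5}$$

**Lemma 4.2** *Let $\Psi(v)\ge1$ and $0<\alpha\le v_{\min}/(4\sigma)$. Then $\alpha<1$, the new iterate is strictly feasible, and*

$$\Psi(v^+)\le\Psi(v)-\tfrac14\alpha\sigma^2.$$

**Proof** Lemma 3.1 gives $v_{\min}\le1+\sigma\le2\sigma$, so $\alpha<1$. By (5), $|p_i|,|q_i|\le\frac14$, so the new iterate is strictly feasible.

Up to a constant, $\psi(t)=\frac12t^2-2\ln t+2\ln(1+t)$. We estimate the change in each term, dropping the index $i$:

$$
\begin{aligned}
\tfrac12\big((v^+)^2-v^2\big)&=\tfrac12v^2(p+q)+\tfrac12v^2pq,\\
-2\ln\frac{v^+}{v}=-\ln(1+p)-\ln(1+q)&\le-(p+q)+\tfrac23(p^2+q^2),\\
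2\ln\frac{1+v^+}{1+v}\le\frac{2(v^+-v)}{1+v}&\le\frac{v}{1+v}(p+q).
\end{aligned}
$$

The second line uses $-\ln(1+\xi)\le-\xi+\frac{\xi^2}{2(1-|\xi|)}$ for $|\xi|<1$, which follows from the power series. The third uses the arithmetic-geometric mean inequality $v^+\le v(1+\frac{p+q}2)$.

The coefficients of $p+q$ add up to $\frac12v\psi'(v)$. Also, $\sum_iv_i^2p_iq_i=\alpha^2d_x^Td_s=0$. Summing over $i$ and using (5), we obtain

$$\Psi(v^+)-\Psi(v)\le-\frac{\alpha\sigma^2}2+\frac23\Big(\frac{\alpha\sigma}{v_{\min}}\Big)^2=-\alpha\sigma^2\Big(\frac12-\frac23\cdot\frac{\alpha\sigma}{v_{\min}}\cdot\frac1{v_{\min}\sigma}\Big).$$

By Lemma 3.2, the last bracket is at least $\frac12-\frac23\cdot\frac14\cdot\frac32=\frac14$. □

## 5 Complexity of the algorithm

### 5.1 Upper bounds

**Theorem 5.1** *Let $\lambda>0$. Suppose that in every inner iteration*

$$v_{\min}\ge1/\lambda, \tag{6}$$

*and that the step size is chosen in the interval*

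$$\frac1{(6\lambda+1)\sigma}\le\alpha\le\frac{v_{\min}}{4\sigma}, \tag{7}$$

*which is nonempty by (6). Then the number of iterations of the algorithm in Fig. 1 is at most*

$$4(6\lambda+1)\,\Psi_0^{1/2}\Big\lceil\frac1\theta\ln\frac n\varepsilon\Big\rceil. \tag{8}$$

**Proof** By Lemmas 4.2 and 3.1, every inner iteration gives

$$\sqrt{\Psi(v)}-\sqrt{\Psi(v^+)}\ge\frac{\Psi(v)-\Psi(v^+)}{2\sqrt{\Psi(v)}}\ge\frac{\sigma}{8(6\lambda+1)\sqrt{\Psi(v)}}\ge\frac{\sqrt2}{8(6\lambda+1)}.$$

By Lemma 4.1, each inner loop starts with $\sqrt{\Psi(v)}\le\sqrt{\Psi_0/2}$. It therefore has at most $4(6\lambda+1)\Psi_0^{1/2}$ iterations. Since $(1-\theta)^k<\exp(-k\theta)$ for $k\ge1$, there are at most $\lceil\frac1\theta\ln\frac n\varepsilon\rceil$ outer iterations. □

The left endpoint of (7) is the default step size $\tilde\alpha=1/((12\lambda+2)\delta)$ of [6, Eq. (30)]. The bound (8) is at most (2) whenever $\ln\frac n\varepsilon\ge3\theta$. In the remaining case it is still at most (2) once the number of outer iterations in (2) is rounded up, a rounding that [6] omits.

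**Corollary 5.2** *Let $\varepsilon\le n/2$, and let $\theta$ be bounded away from 1.*

(a) *Under (6) and (7), the large-update method ($\tau=O(n)$, $\theta=\Theta(1)$) takes $O(\lambda\sqrt n\log\frac n\varepsilon)$ iterations, for $\lambda\ge1$.*

(b) *With $\alpha=v_{\min}/(4\sigma)$, and without assuming (6), the algorithm takes at most $12\Psi_0\lceil\frac1\theta\ln\frac n\varepsilon\rceil$ iterations. This is $O(\sqrt n\log\frac n\varepsilon)$ for the small-update method ($\tau=O(1)$, $\theta=\Theta(1/\sqrt n)$) and $O(n\log\frac n\varepsilon)$ for the large-update method.*

**Proof** We have $\Psi_0=O(n)$ for large updates and $\Psi_0=O(1)$ for small updates. Part (a) follows from (8). In (b), each inner loop starts with $\Psi\le\Psi_0/2$, and Lemmas 4.2 and 3.2 show that each step lowers $\Psi$ by at least $v_{\min}\sigma/16\ge1/24$. □

**Remark 5.3** We check that (6) is not an additional assumption. Let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The parameter $\lambda$ enters [6] through the inequality

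$$\rho(z)\ge\sqrt{\frac2{\lambda(2z+1)}},$$

which is Eq. (23) there. It is derived for $\lambda=1+1/t_0$ and $\rho(z)\ge t_0$, and it is applied with $z=\sigma$ in every inner iteration.

Put $t=\rho(\sigma)$, so that $-\psi'(t)=2\sigma$. The inequality then reads $\lambda t^2(2\sigma+1)\ge2$. Since

$$t(2\sigma+1)=\frac2{1+t}+t-t^2\le2,$$

we get $\lambda\ge1/t>\sigma$. Moreover $t\le v_{\min}$, because $-\psi'$ is decreasing and $-\psi'(v_{\min})\le\sigma$. Thus the $\lambda$ of [6] satisfies (6), and Theorem 5.1 applies to it.

The same computation gives $\lambda>\sigma>\sqrt{2\tau}$ whenever an inner iteration is performed. For $\tau=\Theta(n)$ and $\theta=\Theta(1)$, the expression (2) is therefore of order at least $n\log\frac n\varepsilon$.

### 5.2 A lower bound for large updates

One might hope that the weaker condition (6) always holds with a constant $\lambda$. The following example rules this out.

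For an integer $M\ge2$, put $\beta_\ell=5^{M+4-\ell}$ for $0\le\ell\le M$, and put $N=2\beta_0$ and $n=N+2M$. Consider the problem of minimizing $\sum_{\ell=0}^M\beta_\ell y_\ell$ subject to nonnegativity of the $n$ slacks

$$s_{0j}=y_0\quad(1\le j\le N),\qquad s'_\ell=y_\ell+(1-2y_{\ell-1}),\quad s''_\ell=y_\ell-(1-2y_{\ell-1})\quad(1\le\ell\le M). \tag{9}$$

This has the form $(D)$, and $A$ has full row rank because the slacks determine $y$.

Denote the corresponding primal variables by $x_{0j},x'_\ell,x''_\ell$. Put $X_0=\sum_jx_{0j}$ and $X_\ell=x'_\ell+x''_\ell$. The primal equations are

$$X_M=\beta_M,\qquad X_\ell=\beta_\ell+2(x'_{\ell+1}-x''_{\ell+1})\quad(0\le\ell<M).$$

Downward induction shows that every primal feasible point satisfies

$$\beta_\ell/3\le X_\ell\le5\beta_\ell/3,\qquad\text{and in particular}\qquad N/6\le X_0\le5N/6. \tag{10}$$

Both problems are strictly feasible: take $x_{0j}=\frac12$ and $x'_\ell=x''_\ell=\beta_\ell/2$, and choose $y_0,y_1,\dots$ successively large. Rescaling the columns of $A$ and the entries of $c$ moves the 1-center to $x=s=e$ without changing $v$, $p$ or $q$ along a run. We may therefore keep the coordinates (9) and start at the 1-center.

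Let $f(t)=|1-2t|$, let $f^\ell$ be its $\ell$-fold iterate, and put $F=f^M+1-2f^{M-1}$. The function $F$ is $2^{M+1}$-Lipschitz. At $j2^{1-M}\in[0,1]$, the iterate $f^{M-1}$ equals 1 for even $j$ and 0 for odd $j$. Hence $F$ equals 0 and 2 at these points, respectively.

The idea is that $s'_M$ follows $F(y_0)$ and so must oscillate as $y_0$ decreases. Fast oscillation makes $x'_Ms'_M$ small, and this forces short steps.

**Lemma 5.4** *Run the algorithm on (9) with $\tau=n$ and step sizes $0<\alpha<v_{\min}/\sigma$. Put $u=\sqrt{xs}$. Throughout the run, and for every index $i$:*

(a) $u_i^+\le(1-\frac12q_i^2)\,u_i+\sqrt{2/n}$, *and* $u_i\le2$;

(b) $|y_0^+-y_0|\le12u_i/\sqrt N$;

(c) $|s'_M-F(y_0)|<\frac1{10}$.

**Proof** (a) By (5), $|p_i|,|q_i|<1$. Since $(1+p_i)(1+q_i)=1-q_i^2+(1+q_i)(p_i+q_i)$ and $\sqrt{1+\xi}\le1+\xi/2$, we have

$$u_i^+\le u_i\big(1-\tfrac12q_i^2+\max\{p_i+q_i,0\}\big).$$

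Now $u=\sqrt\mu\,v$ with $\mu\le1$, and $\sigma^2>2n$ by Lemma 3.1. Hence

$$u_i(p_i+q_i)=-\sqrt\mu\,\alpha\psi'(v_i)\le2\alpha/v_i<2/\sigma<\sqrt{2/n},$$

which proves the first inequality.

If $u_i\ge1$, then $v_i\ge1$, so $p_i+q_i\le0$ and $u_i^+\le u_i$. Initially $u=e$, and updates of $\mu$ do not change $u$. Thus $u_i\le1+\sqrt{2/n}\le2$ throughout.

(b) The $N$ copies of $y_0$ contribute $X_0(\Delta y_0)^2/(\mu y_0)$ to $\|d_s\|^2\le\sigma^2$. By (a), $X_0y_0\le4N$. With (10), this gives

$$\alpha|\Delta y_0|\le\sqrt\mu\,v_{\min}\frac{\sqrt{X_0y_0}}{X_0}\le\frac{12u_i}{\sqrt N}.$$

(c) By (a) and (10),

$$0\le y_\ell-f(y_{\ell-1})=\min\{s'_\ell,s''_\ell\}\le\frac{x'_\ell s'_\ell+x''_\ell s''_\ell}{X_\ell}\le\frac{24}{\beta_\ell}.$$

As $f$ is 2-Lipschitz and $\beta_{\ell-1}=5\beta_\ell$, induction gives $|y_\ell-f^\ell(y_0)|\le40/\beta_\ell$. Therefore $|s'_M-F(y_0)|\le\frac{40}{625}+\frac{80}{3125}<\frac1{10}$. □

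**Theorem 5.5** *Let $M$ be sufficiently large, $\tau=n$, $0<\theta<1$ and $0<\varepsilon\le1$. Every run of the algorithm on (9) whose step sizes satisfy $0<\alpha<v_{\min}/\sigma$ takes at least $n^{3/5}/5$ iterations.*

**Proof** We may assume that the run terminates. Initially $X_0y_0=N$, so $y_0>1$ by (10). At termination, Lemma 3.1 gives

$$X_0y_0\le x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2n})^2<6,$$

so $y_0<36/N<\frac12$.

For $\eta\in[\frac12,1]$, let $k(\eta)$ be the number of inner iterations after which $y_0\le\eta$ holds for the first time. By Lemma 5.4(a) and (b), at that moment

$$\eta-24/\sqrt N\le y_0\le\eta. \tag{11}$$

We have $2^M/\sqrt N\to0$. So by (11) and Lemma 5.4(c), for large $M$ and $j2^{1-M}\in[\frac12,1]$, the iterate with number $k(j2^{1-M})$ has $s'_M\le\frac12$ if $j$ is even and $s'_M\ge\frac32$ if $j$ is odd.

From now on, $q$ and $u$ denote the components belonging to $s'_M$. Over any sequence of steps in which $s'_M$ at least triples, we have $\sum|q|\ge\sum\ln(1+q)\ge\ln3>1$.

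Put $h=n^{-0.25}$ and $L=n^{0.35}$. We claim that

$$k(\eta-2h)-k(\eta)>L\qquad\text{for all }\eta\in[\tfrac12+2h,\,1]. \tag{12}$$

Suppose this fails for some $\eta$. All implied constants below are absolute.

Since $2^M=\Theta(n^{\log_52})$ and $\log_52>0.43$, the interval $[\eta-h,\eta]$ contains $\Omega(n^{0.18})$ multiples of $2^{1-M}$. Hence $s'_M$ triples $\Omega(n^{0.18})$ times, on disjoint sequences of steps, between iterates $k(\eta)$ and $k(\eta-h)$. There are at most $L$ steps between these iterates. By the Cauchy–Schwarz inequality, these steps satisfy

$$\sum q^2\ge\frac1L\Big(\sum|q|\Big)^2=\Omega(n^{0.01}).$$

Iterate Lemma 5.4(a), starting at $k(\eta)$. At all iterates from $k(\eta-h)$ to $k(\eta-2h)$ we obtain

$$u\le2\exp\big(-\Omega(n^{0.01})\big)+L\sqrt{2/n}=O(n^{-0.15}).$$

By Lemma 5.4(b), $y_0$ changes between these two iterates by at most $O(Ln^{-0.15}/\sqrt N)=O(n^{-0.3})=o(h)$. By (11), however, it falls by at least $h-24/\sqrt N=(1-o(1))h$. This contradiction proves (12).

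Applying (12) to $\eta=1,\,1-2h,\,1-4h,\dots$ shows that the run has at least $\lfloor1/(4h)\rfloor L\ge n^{3/5}/5$ iterations. □

The restriction on $\alpha$ is the condition $v_{\min}-2\alpha\delta>0$, which the basic estimate [6, Lemma 4.4] needs in order to be defined. It holds for every step size in (7), and so for $\tilde\alpha$ with the $\lambda$ of [6]. It also holds for the other step size considered there, $\bar\alpha=(\rho(\delta)-\rho(2\delta))/\sigma$, because $\rho(\delta)\le v_{\min}$.

Taking $\theta=\frac12$ and $\varepsilon=1$, we see that none of these step sizes achieves $O(\sqrt n\log\frac n\varepsilon)$ iterations for $\tau=n$. Comparison with (8) also shows that, on these problems, (6) and (7) force $\lambda=\Omega(n^{1/10}/\log n)$.

## 6 Conclusions

Under the condition $v_{\min}\ge1/\lambda$, which the parameter of Liu and Hua satisfies, their iteration bound follows from four elementary lemmas. The step size $v_{\min}/(4\sigma)$ gives the small-update bound $O(\sqrt n\log\frac n\varepsilon)$ and the large-update bound $O(n\log\frac n\varepsilon)$ without that condition.

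For $\tau=n$ and step sizes below $v_{\min}/\sigma$, the kernel function (1) does not close the gap between small and large updates. We have not determined the exact worst-case exponent in this setting, which lies between $3/5$ and $1$. Our lower bound does not cover longer steps, such as those an exact line search may take.
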